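# EscLift: Near-Linear Parallel Speedup of First-Order Optimization under Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process prior on the gradient can help parallel workers shorten a first-order method. In this model, Shu et al. state that $T$ sequential iterations with $N$ noisy gradients each give a squared gradient norm of order $\sqrt{\rho/(NT)}$, where $\rho\ge 1/N$ depends on the information gain of the kernel. We introduce *escape and lift* (EscLift), which attains $(NT)^{-1+o(1)}$ in every fixed dimension whenever $N$ is at most polynomial in $T$. The bound holds uniformly over all known Gaussian priors and contains no quantity that depends on the kernel. An $\epsilon$-stationary point is thus found in $\epsilon^{-o(1)}(1+\epsilon^{-2}/N)$ iterations. We show that this is optimal, up to the subpolynomial factor, for each prior with bounded and uniformly nondegenerate gradient covariance. With exact function values, $\epsilon^{-o(1)}$ queries suffice in total, although the worst-case complexity is $\widetilde\Theta(\epsilon^{-2})$ from dimension six onward. The main tool is a local search algorithm for arbitrary Gaussian arrays, which makes progress by running itself on a correlated copy of its input.

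## 1 Introduction

When gradients are expensive and processors are plentiful, the running time of an optimizer is governed by its number of sequential iterations. For an $L$-smooth objective $F$ with initial gap $\Delta$, stochastic gradient descent (SGD) finds a point with $\|\nabla F\|\le\epsilon$ from $O(\epsilon^{-4})$ noisy gradients [2]. No dimension-free worst-case guarantee can be better [3]. It is therefore natural to ask what a statistical model of $F$ can add.

Shu, Fang, He and Yu [1] model $\nabla F$ as a Gaussian process (GP). Their method, OptEx, predicts $N$ future iterates from the posterior and evaluates their gradients together. Their main result [1, Thm. 2] states that, for $T\ge 2\Delta L/(N\sigma^2\rho)$ and with probability at least $1-\delta$,

$$
\min_{t,s}\|\nabla F(\theta_{t,s})\|^2\le 2\sigma\sqrt{\frac{2\Delta L\rho}{NT}}+\frac{4\beta\ln(1/2\delta)}{NT},
\qquad
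\rho=\Big(1-\frac1N\Big)\frac{4\beta\gamma_{T_0}}{\sigma^2T_0}+\frac1N .
\tag{1}
$$

Here $\sigma^2$ is the noise variance, $\beta\ge\sigma^2$, and $\gamma_{T_0}$ is the maximal information gain of $T_0$ gradients. This bound has two limitations. For fixed $N$ it decays as $T^{-1/2}$, like SGD, even for the most favorable kernel. Moreover, $\rho$ is small only when the whole gradient field is easy to learn.

We remove both limitations with a framework that does not try to learn the field. EscLift converts gradient queries into a Gaussian array of estimated function differences (Sec. 4.1). It then recursively solves the task of descending out of a prescribed set (Sec. 4.2). A short preparation ensures that each point is correlated with only a small fraction of that set, so recursive calls can produce many nearly uncorrelated low points (Sec. 4.3). When these calls are made on a slightly perturbed copy of the array, one of the points is very likely to be appreciably lower in the true array (Sec. 4.4). The resulting progress is geometric and can continue for only polylogarithmically many steps.

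Our contributions are as follows.

- **A kernel-free upper bound.** Put $\ell=d\ln(20dL\Delta/\epsilon^2)$. For every Gaussian prior and constant confidence, EscLift finds an $\epsilon$-stationary point in
$$
e^{O(\sqrt{\ell\ln\ell})}\left(1+\frac{\sigma^2/\epsilon^2+(L\Delta/\epsilon^2)^{2/3}}{N}\right)
$$
sequential iterations (Thm. 2). In fixed dimension, the power $\epsilon^{-4}$ required by (1) becomes $\epsilon^{-2-o(1)}$, and the information gain disappears.
- **A matching exponent.** A lower bound for all algorithms (Thm. 3) shows that the dependence on $\epsilon$ and $N$ is optimal up to a subpolynomial factor (Cor. 1).
- **Subpolynomial local search for Gaussian inputs.** The underlying result (Thm. 1) allows any mean and covariance. It implies that the worst-case lower bounds for exact oracles in fixed dimension cannot be realized by Gaussian priors.

## 2 Related Work

**Optimization with Gaussian Process Surrogates.** The closest work is [1], whose oracle and iteration count we adopt. Information gain is the standard complexity measure in this area [4]. On a bounded domain, global regression in the manner of [6] estimates the gradient with squared error $\widetilde O(\gamma_{NT}/(NT))$. This is nearly $1/(NT)$ for the RBF kernel. For a field of Matérn smoothness $\nu$ it is $\widetilde O((NT)^{-2\nu/(2\nu+d)})$ [5], which is slower than SGD when $d>2\nu$. Local Bayesian optimization [7, 8] uses the weaker oracle of noisy function values and obtains kernel-specific stationarity rates, with exponent $1/2$ for the RBF kernel in [8]. Averaged SGD has exponent $1$ asymptotically near a nondegenerate minimum [9], after a transient that depends on the objective. *Our bound has exponent $1-o(1)$, is nonasymptotic, and holds uniformly over priors.*

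**Worst-Case Complexity of Stationary Points.** Gradient flow trapping [10, 11] improves on gradient descent in low dimension, using a slope ordering related to Ekeland's principle [22]. We use the same ordering. On the cube, logarithmically many rounds require $\widetilde\Omega(\epsilon^{-(d-1)/2})$ queries per round [12]. On $\mathbb R^d$, randomized algorithms with exact values and gradients need $\Omega(\epsilon^{-2})$ queries for $d\ge7$ [13] and $\widetilde\Omega(\epsilon^{-2})$ for $d\ge6$ [14]. *Under a known Gaussian prior, we reduce the exact-oracle cost to $\epsilon^{-o(1)}$ in every fixed dimension.*

**Local Search and Gaussian Perturbation.** Several of our ingredients have precedents. Starting from the best of a random sample is due to Aldous [15]. Conditioning on a few variables to reduce most correlations underlies correlation rounding [17]. Our increment estimator is stratified quadrature [20]. Smoothed analysis uses anticoncentration to bound local search for specific objectives such as max-cut [16]. Correlated Gaussian copies are central to the theory of chaos and multiple valleys [18], and to hardness proofs for stable algorithms [19]. *We use correlated copies inside an algorithm, to turn escape from a small set into a quantitative decrease of the objective.*

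## 3 Problem Setup

Let $F:\mathbb R^d\to\mathbb R$ be a random, continuously differentiable function whose gradient is a GP with known law. A query at $\theta$ returns a noisy gradient $\nabla f(\theta)\sim\mathcal N(\nabla F(\theta),\sigma^2\mathbf I)$. In one *sequential iteration*, an algorithm makes at most $N$ queries, chosen from earlier answers and independent randomness. After $T$ iterations it returns a single point $\hat\theta$. As in (1), computation between queries is not counted.

Fix a starting point $\theta_0$ and positive numbers $L,\Delta,\epsilon$ with $\epsilon^2\le L\Delta$. Let $\mathcal D$ be the cube centered at $\theta_0$ with half-width $7\sqrt d\,\Delta/\epsilon$. Since $F$ is random, its regularity is an event:

$$
\mathcal E=\Big\{\nabla F\text{ is }L\text{-Lipschitz on }\mathcal D,\quad F(\theta_0)-\min_{\mathcal D}F\le\Delta\Big\}.
$$

This event holds whenever the global smoothness and gap conditions of [1] hold. Our goal is to make $\mathbb P(\mathcal E\cap\{\|\nabla F(\hat\theta)\|>\epsilon\})$ small.

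Throughout, $\ell=d\ln(20dL\Delta/\epsilon^2)$, and $C$ denotes an absolute constant that may change from line to line.

## 4 The EscLift Framework

EscLift searches a grid, in which $x\in\mathcal X$ represents the point $\theta_0+hx$:

$$
g=\frac{\epsilon}{3\sqrt d},\quad h=\frac gL,\quad \Lambda=\frac{L\Delta}{g^2},\quad r=\lfloor2\Lambda\rfloor+1,\quad
\mathcal X=\{-r,\dots,r\}^d,\quad M=|\mathcal X|,\quad B=2dr^2 .
$$

The represented points lie in $\mathcal D$, because $rh\le2\Delta/g+g/L\le7\sqrt d\,\Delta/\epsilon$. Distances between distinct points of $\mathcal X$ lie in $[1,B]$. Points at distance $1$ are *neighbors*.

Given an integer recursion depth $1\le J\le\ell$, set

$$
\begin{gathered}
Q=\lceil M^{1/J}\rceil,\qquad a=\frac1{2J},\qquad s_k=1-ka,\qquad U=32JB,\qquad \lambda=2\sqrt{\ln(MU^2)},\\
\zeta=\frac{a}{32\lambda^2},\qquad n=\lceil5\lambda^2\ln U\rceil,\qquad q=\lceil1000\ln(12n)\rceil,\qquad p=\frac1{6nq}.
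\end{gathered}
$$

These choices give

$$
\ln M\le2\ell,\qquad \ln U,\ \lambda^2=O(\ell),\qquad n,\ \zeta^{-1}=O(\ell^2),\qquad q,\ \ln(1/p)=O(\ln\ell).
\tag{2}
$$

### 4.1 Increment Estimation

For a confidence parameter $\delta\in(0,1)$, let

$$
\chi=4\zeta^{-2}\ln(4M^2/\delta),\qquad b=\big\lceil(\chi dr^2)^{1/3}+\chi\sigma^2/g^2\big\rceil .
$$

Draw independent offsets $t_i\sim\mathrm{Unif}[(i-1)/b,\,i/b]$ for $i\le b$, once and for all. For $x,y\in\mathcal X$, define

$$
W(x,y)=\frac1{gb}\sum_{i=1}^b\Big\langle\nabla f\big(\theta_0+h(y+t_i(x-y))\big),\,x-y\Big\rangle .
\tag{3}
$$

Each ordered pair uses its own oracle calls. An entry is evaluated when it is first *read* and is then stored. Equivalently, all the noise may be drawn in advance.

Given the offsets, $W$ is a Gaussian array with known law and zero diagonal. The noise is part of this array, so its entries are read exactly. A *batch* is a set of entries read simultaneously. Diagonal entries always count as read.

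### 4.2 Escape Tasks

The remaining routines accept any Gaussian array $W$ with zero diagonal, together with its law. Degenerate laws are allowed. The *transcript* of a routine consists of the entries of its input read during its run, including those read for subroutines.

A function $H:\mathcal X\to[0,B]$ is *compatible* with a transcript if

$$
|W(x,y)-(H(x)-H(y))|\le\zeta\|x-y\|
\tag{4}
$$

for every entry in the transcript. A statement about $H$ is *certified* if it holds for all compatible $H$. A point $y$ is a *sink* of $H$ if $H(y)-H(z)\le2$ for every neighbor $z$ of $y$.

**Definition 1 (Escape Task).** Let $x\in\mathcal X$, $S\subseteq\mathcal X$ and $s>0$. A point $y\in\mathcal X$ *solves* $\mathrm{Task}(x,S,s)$ if

1. $H(x)-H(y)\ge s\|x-y\|$ is certified, and
2. either $y\notin S$, or $y$ is a certified sink.

A routine solves the task if some point solves it under the routine's transcript. This can be checked without further queries, and it remains true when more entries are read.

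A transcript with no compatible function is *inconsistent*. It certifies everything and hence solves every task. In particular, this happens once an entry with $|W(x,y)|>2B$ is read. The convention lets us analyze the search under Gaussian laws, without conditioning on $\mathcal E$.

We construct a routine $\mathsf{Esc}_k(x,S)$ for $\mathrm{Task}(x,S,s_k)$ when $|S|\le Q^k$. It returns a solution if its transcript provides one, and returns $x$ otherwise. If $x\notin S$, it returns $x$ at once. At level $0$, it reads $W(x,z)$ for all neighbors $z$ of $x$. At level $k\ge1$, we abbreviate

$$
m=Q^{k-1},\qquad s=s_{k-1},\qquad s'=s_k=s-a,\qquad \bar s=s'+\zeta .
$$

### 4.3 Anchoring and Decorrelation

An attempt at level $k$ begins with a *preparation* of at most two batches.

**Anchoring.** Let $V$ consist of $x$ and $\lceil32Q\ln(32M^2)\rceil$ independent uniform samples from $S$. Read $W$ on $V\times V$, and stop if the transcript is inconsistent. Otherwise, start at $x$ and move from the current point $u$ to some $u'\in V\setminus\{u\}$ with $W(u,u')\ge\bar s\|u-u'\|$, as long as one exists. The final point is the *anchor* $o$.

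Write $Y(y)=W(o,y)$. Let $\mu(y)$ and $v(y)$ be the mean and variance of $Y(y)$ under the current conditional law. Call $y$ *active* if $y\in S$ and $v(y)\ge a^2/(4\lambda^2)$. For active $y$, let

$$
\Gamma(y)=\{z\text{ active}:\ |\mathrm{Corr}(Y(y),Y(z))|\ge1/q\},
$$

and let $\Gamma(y)=\varnothing$ for all other $y$.

**Decorrelation.** If $v(y)>16B^2$ for some $y\in S$, read that entry $Y(y)$ and stop. Otherwise, while some $y$ has $|\Gamma(y)|>m/(2q)$, select it and update the covariance by conditioning on $Y(y)$. Gaussian conditional covariances do not depend on the observed values. All selections can therefore be made first, and the selected entries are then read in one batch.

Let $\pi$ be the conditional law of $W$ after this batch. From now on, $\mu$, $v$, activity and $\Gamma$ refer to $\pi$ and are not updated. Define

$$
P=\{y\in S\setminus\{o\}:\ \mu(y)\ge\bar s\|o-y\|\}.
$$

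The preparation is *ready* if it did not stop early and $|P|<m/2$.

### 4.4 Lifting through Correlated Copies

After a ready preparation, we define routines $\mathsf A_j$ and $\mathsf B_j$, for $0\le j\le n$, on inputs with law $\pi$. Let $\overline W$ be the mean of $\pi$, and let $\eta=1/(2\lambda)$.

- $\mathsf A_0$ returns $o$.
- $\mathsf B_j$ runs $\mathsf A_j$ to obtain a point $y$. For $i=1,\dots,q$ in turn, it computes
$$
z_i=\mathsf{Esc}_{k-1}(y,S_i),\qquad S_i=\{o\}\cup P\cup\bigcup_{i'<i}\Gamma(z_{i'}).
$$
Each call receives the input of $\mathsf B_j$, with its conditional law given what this run of $\mathsf B_j$ has read so far. Finally, $\mathsf B_j$ reads the entries $(o,z_i)$ for $i\le q$.
- $\mathsf A_{j+1}$, on input $W$, draws an independent centered Gaussian array $Z$ with the covariance of $\pi$. It runs $\mathsf B_j$, with fresh randomness, on
$$
W'=\overline W+\sqrt{1-\eta^2}\,(W-\overline W)+\eta Z .
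\tag{5}
$$
It returns the $z_i$ that maximizes $W(o,z_i)-s\|o-z_i\|$.

The array $W'$ has law $\pi$. Reading one of its entries requires reading only the same entry of $W$, so nested copies do not multiply the cost. The recursive calls are admissible: $|P|+\sum_{i'<i}|\Gamma(z_{i'})|$ is an integer smaller than $m$, so $|S_i|\le m=Q^{k-1}$.

> **Algorithm 1: EscLift**
>
> **Routine $\mathsf{Esc}_k(x,S)$, for $k\ge1$ and $x\in S$.** Make $\lceil8(n+1)\ln(1/p)\rceil$ attempts, each under the conditional law given the earlier attempts:
> 1. Run the preparation of Sec. 4.3.
> 2. If it is ready, draw $j$ uniformly from $\{0,\dots,n\}$ and run $\mathsf B_j$.
>
> **Main procedure.**
> 1. Draw the offsets that define the array (3).
> 2. Run $\mathsf{Esc}_J(0,\mathcal X)$ a total of $\lceil\log_2(2/\delta)\rceil$ times, each under the current conditional law.
> 3. If a run solves its task with a point $y$, output $\hat\theta=\theta_0+hy$. Otherwise output $\theta_0$.

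## 5 Theoretical Results

We use two assumptions.

**Assumption 1.** The errors $\nabla f(\theta)-\nabla F(\theta)$ have law $\mathcal N(0,\sigma^2\mathbf I)$ with known $\sigma\ge0$. They are independent across queries and independent of $F$.

**Assumption 2.** $\nabla F$ is a GP with continuous paths, a known mean function, and a known matrix-valued kernel $\mathbf K$.

**Remark 1.** The assumption in [1] is the special case of zero mean and $\mathbf K=k\mathbf I$. General kernels are needed when $d\ge2$, because this special case forces $F$ to be affine. Indeed, for $i\ne j$, the mixed difference
$$F(\theta+ue_i+u'e_j)-F(\theta+ue_i)-F(\theta+u'e_j)+F(\theta)$$
is determined by $\partial_iF$ and also by the independent process $\partial_jF$. It is thus almost surely equal to its mean, which is zero. Hence $\partial_iF$ does not depend on the $j$th coordinate. All partial derivatives have the same law, so each is constant.

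### 5.1 Estimation and Search Analysis

Let $H_F(x)=\big(F(\theta_0+hx)-\min_{\mathcal D}F\big)/(gh)$ be the rescaled objective.

**Proposition 1 (Increment Estimation Error).** *Under Assumptions 1 and 2, condition on any $F$ for which $\mathcal E$ holds. Then $H_F$ maps $\mathcal X$ into $[0,B]$. With probability at least $1-\delta/2$, the array (3) satisfies (4) with $H=H_F$ for all pairs.*

The proof is in Appx. A.1. Thus, with high probability, anything the search certifies is true of the objective. Our central result is that the search succeeds under every Gaussian law.

**Theorem 1 (Gaussian Local Search).** *Let $W$ be any Gaussian array on $\mathcal X\times\mathcal X$ with zero diagonal and known law. Let $0\le k\le J$, $x\in\mathcal X$ and $|S|\le Q^k$. Then $\mathsf{Esc}_k(x,S)$ solves $\mathrm{Task}(x,S,s_k)$ with probability at least $1-p$. It always uses at most $(C\ell^5)^k$ batches, each with at most $C\ell^2Q^2$ entries.*

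The proof is in Appx. A.2. Enlarging the set by a factor of $Q$ multiplies the number of batches only by a power of $\ell$. Balancing $Q$ against the depth $J$ gives the subpolynomial factor below.

### 5.2 Iteration Complexity Analysis

**Theorem 2 (Upper Bound).** *Let $\delta\in(0,1)$ and $\Psi=\sigma^2/\epsilon^2+(L\Delta/\epsilon^2)^{2/3}$. Under Assumptions 1 and 2, for all $d,N\ge1$ and every integer $1\le J\le\ell$, Algorithm 1 satisfies*

$$
\mathbb P\big(\mathcal E\cap\{\|\nabla F(\hat\theta)\|>\epsilon\}\big)\le\delta
$$

*and uses*

$$
T\le(C\ell)^{5J+8}\,\ln^2(2/\delta)\Big(1+\frac{e^{4\ell/J}\,\Psi}{N}\Big)
\tag{6}
$$

*sequential iterations. In particular, $J=\lceil\sqrt{\ell/\ln\ell}\,\rceil$ gives*

$$
T\le e^{C\sqrt{\ell\ln\ell}}\,\ln^2(2/\delta)\Big(1+\frac\Psi N\Big).
\tag{7}
$$

*If queries return exact values of $F$, the same statements hold with $\Psi$ replaced by $1$.*

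The proof is in Appx. A.3. The constants do not depend on the prior, which may be nonstationary, degenerate, or chosen as a function of $\epsilon$. For fixed $L\Delta$ and $\delta$, the prefactor in (7) is $\epsilon^{-o(1)}$ whenever $d=o(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$. For fixed problem parameters and any $c>0$, a constant $J$ in (6) gives polylogarithmically many iterations with $N=\epsilon^{-2-c}$.

To compare with (1), take a constant $\delta\le1/4$. For (1) to guarantee accuracy $\epsilon$, one needs

$$
T\ge\frac{8\sigma^2L\Delta\rho}{N\epsilon^4},\qquad T\ge\frac{2L\Delta}{N\sigma^2\rho},\qquad T\ge\frac{\sigma^2}{N\epsilon^2}.
$$

The geometric mean of the first two conditions gives $T\ge4L\Delta/(N\epsilon^2)$. Hence (1) always requires $T=\Omega(\Psi/N)$, and (7) is never worse by more than its prefactor. Since $\rho\ge1/N$, the first condition also gives $T=\Omega(\epsilon^{-4}/N^2)$. For fixed problem parameters, (7) is therefore polynomially better for every kernel whenever $N\le\epsilon^{-2+c}$. It also concerns one returned point, whereas (1) concerns the best iterate.

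**Theorem 3 (Lower Bound).** *Under Assumptions 1 and 2, suppose that $\sigma>0$ and that $\kappa_0\mathbf I\preceq\mathbf K(\theta,\theta)\preceq\kappa\mathbf I$ for all $\theta$, with $\kappa_0>0$. Every algorithm that makes at most $NT$ gradient queries, even one at a time, satisfies*

$$
\mathbb P\left(\|\nabla F(\hat\theta)\|^2\le\frac{d\,\kappa_0\sigma^2}{16(\sigma^2+\kappa NT)}\right)\le\Big(\frac25\Big)^d .
$$

The proof, a standard posterior variance argument, is in Appx. A.4. Unlike the lower bound in [1], which concerns SGD-based OptEx, it applies to every algorithm. Together, the two theorems determine the acceleration rate.

**Corollary 1 (Acceleration Rate).** *Fix $d$ and $\sigma>0$, and let Assumptions 1 and 2 hold.*

*(a) Fix $L,\Delta,\delta$ and $c>0$, and let $T\to\infty$ with $N\le T^c$. Within $T$ iterations, EscLift achieves the guarantee of Theorem 2 with $\epsilon^2=(NT)^{-1+o(1)}$, uniformly over priors.*

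*(b) Fix a prior as in Theorem 3. Suppose that for all small $\epsilon$ there are $L,\Delta$ with $\epsilon^2\le L\Delta\le1/\epsilon$ and $\mathbb P(\mathcal E)\ge0.9$. Let $T^*$ be the least number of iterations in which some algorithm finds an $\epsilon$-stationary point with probability at least $0.8$. Then, as $\epsilon\to0$ and uniformly in $N$,*

$$
\Omega\big(1+\epsilon^{-2}/N\big)\le T^*\le\epsilon^{-o(1)}\big(1+\epsilon^{-2}/N\big).
$$

*The hypotheses of (b) hold for every centered stationary Gaussian $F$ with $C^2$ paths and nondegenerate gradient covariance.*

The proof is in Appx. A.5. The speedup in iterations is thus linear in $N$, up to $\epsilon^{-o(1)}$, throughout the range $N\le\epsilon^{-2}$.

## 6 Conclusion

Under any known Gaussian prior in fixed dimension, a stationary point can be found from $\epsilon^{-2-o(1)}$ noisy gradients, and almost all of these can be evaluated in parallel. The information gain of the kernel plays no role.

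The result has three limitations. It bounds oracle cost only: EscLift computes with a posterior on a grid whose size is exponential in $d$, and we make no claim of practical efficiency. It requires the prior to be correct. Finally, its prefactor grows with $d$, so SGD keeps the better guarantee in high dimension. We do not know whether the factor $e^{O(\sqrt{\ell\ln\ell})}$ or the term $(L\Delta/\epsilon^2)^{2/3}$ is necessary.

## Appendix A Proofs

### A.1 Proof of Proposition 1

Extend $H_F$ to $[-r,r]^d$ by the same formula. On $\mathcal E$, it is nonnegative and satisfies $H_F(0)\le\Lambda$. Its gradient $\nabla F(\theta_0+hx)/g$ is $1$-Lipschitz, because $Lh/g=1$. Hence

$$
H_F(x)\le H_F(x)+H_F(-x)\le2H_F(0)+\|x\|^2\le r+dr^2\le B .
$$

Fix $x\ne y$, and let $\varphi(t)=\langle\nabla H_F(y+t(x-y)),x-y\rangle$. This function is $\|x-y\|^2$-Lipschitz on $[0,1]$, and its integral is $H_F(x)-H_F(y)$. The variables $\varphi(t_i)/b$ are independent, and each ranges over an interval of length at most $\|x-y\|^2/b^2$. Their sum has mean $\int_0^1\varphi$. By Hoeffding's lemma, the centered sum is sub-Gaussian with variance proxy

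$$
\frac{\|x-y\|^4}{4b^3}\le\frac{dr^2\|x-y\|^2}{b^3}.
$$

The oracle noise adds an independent centered Gaussian of variance $\sigma^2\|x-y\|^2/(g^2b)$. By the choice of $b$, the total proxy is at most $2\|x-y\|^2/\chi$. Thus (4) fails for this pair with probability at most $2e^{-\zeta^2\chi/4}=\delta/(2M^2)$. A union bound over pairs completes the proof. ∎

### A.2 Proof of Theorem 1

We begin with two standard facts.

**Lemma A.1 (Adaptive Conditioning).** *Suppose coordinates of a Gaussian vector are read adaptively, using randomness independent of the vector. Given the history, the vector has the Gaussian law obtained by conditioning on those coordinates as if their indices were fixed.*

*Proof.* Fix the independent randomness and use induction on the batches. The next index set is a function of the history, so revealing it adds no information. Conditioning a Gaussian law on fixed coordinates gives a Gaussian law. ∎

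Consequently, every call in Algorithm 1 is supplied with the correct conditional law of its input, given the history of its caller.

**Lemma A.2 (Weakly Correlated Maximum).** *Let $\xi_1,\dots,\xi_q$ be jointly Gaussian standard normal variables with pairwise correlations at most $1/q$. Then $\mathbb P(\max_i\xi_i\le1)\le1/(6n)$.*

*Proof.* Slepian's inequality [21] states that, for centered Gaussian vectors with the same variances, increasing the covariances cannot decrease $\mathbb P(\max_i\xi_i\le1)$. It therefore suffices to consider
$$\xi_i=q^{-1/2}G_0+(1-1/q)^{1/2}G_i,$$
where $G_0,\dots,G_q$ are independent standard normal variables. If $G_0\ge-\sqrt q$ and $G_i\ge3$, then $\xi_i\ge-1+3/\sqrt2>1$. Since $\mathbb P(G_i\ge3)>10^{-3}$, the probability in question is at most $e^{-q/2}+e^{-q/1000}\le1/(6n)$. ∎

Now fix a level $k\ge1$, a set $S$ with $|S|\le Qm$, and a point $x\in S$.

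**Lemma A.3 (Preparation).** *The preparation uses at most two batches, each with at most $C\ell^2Q^2$ entries. Whenever it defines an anchor, it certifies*

$$
H(x)-H(o)\ge s'\|x-o\| .
\tag{8}
$$

*With probability at least $1/4$, it is ready or its transcript is inconsistent.*

*Proof.* Suppose the first batch is consistent. By (4), a move from $u$ to $u'$ decreases every compatible $H$ by at least $s'\|u-u'\|>0$. The walk therefore terminates, and the triangle inequality gives (8).

*Batch sizes.* The first batch has $O(Q^2\ell^2)$ entries. Conditioning on $Y(y)$ multiplies $v(z)$ by $1-\mathrm{Corr}(Y(y),Y(z))^2$. Each selection therefore multiplies the variances of more than $m/(2q)$ active points by at most $1-q^{-2}$. Variances never increase, start at no more than $16B^2$, and are at least $a^2/(4\lambda^2)$ at active points. Each point is thus affected in this way at most $1+q^2\ln(64B^2\lambda^2/a^2)$ times. Since $|S|\le Qm$, the number of selections is at most

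$$
2qQ\big(1+q^2\ln(64B^2\lambda^2/a^2)\big)=O(Q\ell^2).
$$

*Success probability.* After the first batch, exactly one of three events holds:

- $\mathcal I_1$: the transcript is inconsistent;
- $\mathcal I_2$: it is consistent, and $v(y)>16B^2$ for some $y\in S$;
- $\mathcal I_3$: neither of these holds.

On $\mathcal I_2$, the next entry has conditional density at most $1/(4B\sqrt{2\pi})$. It lies in $[-2B,2B]$ with probability less than $1/2$, and otherwise the transcript becomes inconsistent.

To handle $\mathcal I_3$, define for each $u\in S$

$$
A(u)=\{y\in S\setminus\{u\}:\ W(u,y)\ge\bar s\|u-y\|\}.
$$

These sets depend only on $W$, and the samples are independent of $W$. If $|A(u)|>m/32$, each sample lies in $A(u)$ with probability at least $1/(32Q)$. All samples then miss $A(u)$ with probability at most $1/(32M^2)$. The stopping rule of the walk gives $A(o)\cap V=\varnothing$. A union bound over $u$ therefore yields

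$$
\mathbb P\big(\mathcal I_3,\ |A(o)|>m/32\big)\le\frac1{32M},
\qquad\text{so}\qquad
\mathbb E\big[|A(o)|\mathbf 1_{\mathcal I_3}\big]\le\frac m{32}+\frac1{32}\le\frac m{16}.
$$

A Gaussian variable is at least its mean with probability at least $1/2$. Given the whole preparation, each $y\in P$ thus belongs to $A(o)$ with probability at least $1/2$. Hence $\mathbb E[|P|\mathbf 1_{\mathcal I_3}]\le m/8$, and Markov's inequality gives $\mathbb P(\mathcal I_3,\ |P|\ge m/2)\le1/4$.

The preparation is therefore neither ready nor inconsistent with probability at most $1/2+1/4$. ∎

Next, fix the outcome of a ready preparation. Say that $y$ has *height* $\tau$ in an array $W$ if $W(o,y)\ge\tau+s\|o-y\|$. Let

$$
\tau_j=\frac a4\left[\Big(1+\frac1{4\lambda^2}\Big)^j-1\right],
\qquad\text{so that}\qquad
\tau_{j+1}=\Big(1+\frac1{4\lambda^2}\Big)\tau_j+\frac a{16\lambda^2}.
$$

For an input with law $\pi$, define two probabilities:

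- $u_j$, the probability that the output of $\mathsf A_j$ has height $\tau_j$ in that input;
- $w_j$, the probability that $\mathsf B_j$ solves $\mathrm{Task}(o,S,s')$.

Note that $\mathsf A_j$ has always read the entry $(o,y)$ for the point $y$ that it returns.

**Lemma A.4 (Lifting).** *If Theorem 1 holds at level $k-1$, then $u_{j+1}\ge u_j-w_j-1/(2n)$ for $0\le j<n$.*

*Proof.* **Step 1: an unsuccessful run produces weakly correlated points.** Consider a run of $\mathsf B_j$ on an input $W'$ with law $\pi$, and write $Y'(z)=W'(o,z)$. Let $\mathcal G$ be the event that all of the following hold:

1. the point $y$ returned by $\mathsf A_j$ has height $\tau_j$ in $W'$;
2. all $q$ subsequent calls to $\mathsf{Esc}_{k-1}$ solve their tasks;
3. $Y'(z)-\mu(z)\le\lambda\sqrt{v(z)}$ for all $z\in\mathcal X$;
4. the run does not solve $\mathrm{Task}(o,S,s')$.

By Lemma A.1 and the hypothesis, item 2 fails with probability at most $qp=1/(6n)$. Item 3 fails with probability at most $Me^{-\lambda^2/2}$. We have $n\le6\lambda^2\ln U$, $\lambda^2e^{-\lambda^2/4}\le3/2$ and $Me^{-\lambda^2/4}=U^{-2}$. Therefore $nMe^{-\lambda^2/2}\le9U^{-2}\ln U<1/6$, and

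$$
\mathbb P(\mathcal G)\ge u_j-w_j-\frac1{3n}.
\tag{9}
$$

Assume $\mathcal G$. By items 1 and 2, every $H$ compatible with the transcript of the run satisfies

$$
H(o)-H(z_i)\ge\tau_j+(s-\zeta)\|o-y\|+s\|y-z_i\|\ge\tau_j+(s-\zeta)\|o-z_i\| .
$$

Since $s-\zeta\ge s'$, item 4 implies that $z_i\in S$ and that $z_i$ is not a certified sink. Item 2 then forces $z_i\notin S_i$. In particular, $z_i\ne o$ and $z_i\notin P$, so
$$\mu(z_i)<(s-a+\zeta)\|o-z_i\|.$$

Item 4 also implies that a compatible $H$ exists. The entry $(o,z_i)$ has been read, so (4) gives

$$
Y'(z_i)\ge\tau_j+(s-2\zeta)\|o-z_i\| .
\tag{10}
$$

Subtracting the bound on $\mu(z_i)$, and using item 3 and $3\zeta\le a/2$, we obtain

$$
\lambda\sqrt{v(z_i)}\ge\tau_j+\frac a2\|o-z_i\|\ge\frac a2 .
\tag{11}
$$

Thus every $z_i$ is active. Since $z_i\notin\Gamma(z_{i'})$ for $i'<i$, the entries indexed by $(o,z_1),\dots,(o,z_q)$ have pairwise correlations below $1/q$ under $\pi$.

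**Step 2: one of these points gains height in the true input.** Now let this run be the one inside $\mathsf A_{j+1}$, with $W'$ given by (5). Define

$$
Z'=\eta(W-\overline W)-\sqrt{1-\eta^2}\,Z .
$$

The arrays $W'$ and $Z'$ are jointly Gaussian with zero cross-covariance, so they are independent. The array $Z'$ is centered and has the covariance of $\pi$. Moreover,

$$
W-\overline W=\sqrt{1-\eta^2}\,(W'-\overline W)+\eta Z' .
\tag{12}
$$

The event $\mathcal G$ and the points $z_i$ depend only on $W'$ and the fresh randomness of $\mathsf B_j$. They are therefore independent of $Z'$. By Lemma A.2, conditionally on $\mathcal G$, with probability at least $1-1/(6n)$ some $z=z_i$ satisfies $Z'(o,z)\ge\sqrt{v(z)}$. For this point,

$$
\begin{aligned}
W(o,z)&\overset{(a)}=Y'(z)-\big(1-\sqrt{1-\eta^2}\big)\big(Y'(z)-\mu(z)\big)+\eta Z'(o,z)\\
&\overset{(b)}\ge Y'(z)+(\eta-\eta^2\lambda)\sqrt{v(z)}\;=\;Y'(z)+\frac{\sqrt{v(z)}}{4\lambda}\\
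&\overset{(c)}\ge\Big(1+\frac1{4\lambda^2}\Big)\tau_j+\Big(s-2\zeta+\frac a{8\lambda^2}\Big)\|o-z\|\\
&\overset{(d)}\ge\tau_{j+1}+s\|o-z\| .
\end{aligned}
$$

Here (a) is (12), and (b) uses item 3 and $1-\sqrt{1-\eta^2}\le\eta^2$. Step (c) uses (10) and (11). Step (d) uses $2\zeta=a/(16\lambda^2)$ and $\|o-z\|\ge1$.

The output of $\mathsf A_{j+1}$ then has height $\tau_{j+1}$. Hence $u_{j+1}\ge\mathbb P(\mathcal G)-1/(6n)$, and (9) completes the proof. ∎

*Proof of Theorem 1.* We use induction on $k$, over all Gaussian laws at once. If $x\notin S$, then $x$ solves the task, so assume $x\in S$.

For $k=0$ we have $S=\{x\}$. If $W(x,z)\ge3/2$ for a neighbor $z$, then $H(x)-H(z)\ge3/2-\zeta\ge1$ is certified, and $z$ solves the task. Otherwise $H(x)-H(z)\le3/2+\zeta\le2$ is certified for all neighbors, and $x$ solves it. This uses one batch of at most $2d\le2\ell$ entries.

Let $k\ge1$, and consider a ready preparation. We have $u_0=1$. Since $\ln(1+t)\ge4t/5$ on $[0,1/4]$,

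$$
\tau_n\ge\frac a4(U-1)=\frac{32JB-1}{8J}>2B .
$$

If the output of $\mathsf A_n$ has height $\tau_n$, then the transcript contains an entry larger than $2B$ and is inconsistent. Hence $w_n\ge u_n$. Summing Lemma A.4 over $j<n$ gives $u_n\ge1/2-\sum_{j<n}w_j$, and therefore

$$
\sum_{j=0}^nw_j\ge\frac12 .
$$

For a uniformly random $j$, the routine $\mathsf B_j$ thus solves $\mathrm{Task}(o,S,s')$ with probability at least $1/(2(n+1))$. By (8) and the triangle inequality, the same point solves $\mathrm{Task}(x,S,s')$.

An inconsistent preparation also solves this task. By Lemmas A.1 and A.3, each attempt therefore succeeds with probability at least $1/(8(n+1))$, conditionally on the earlier attempts. All attempts fail with probability at most $p$.

It remains to count the cost. Let $D_k$ be the maximal number of batches at level $k$, so that $D_0=1$. The routine $\mathsf A_{j+1}$ reads the same batches of indices as the run of $\mathsf B_j$ inside it. Hence $\mathsf B_j$ uses at most $(j+1)(qD_{k-1}+1)$ batches. By (2),

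$$
D_k\le\lceil8(n+1)\ln(1/p)\rceil\Big(2+(n+1)(qD_{k-1}+1)\Big)\le C\ell^5D_{k-1}.
$$

Every batch comes from a preparation, a level-$0$ call, or the final $q$ reads of some $\mathsf B_j$. Its size is therefore at most $C\ell^2Q^2$. ∎

### A.3 Proof of Theorem 2

*Correctness.* Condition on the offsets, so that (3) is a Gaussian array. Since $M\le Q^J$ and $s_J=1/2$, Theorem 1 applies to $\mathrm{Task}(0,\mathcal X,1/2)$. Each top-level run fails with conditional probability at most $p\le1/2$. All runs therefore fail with probability at most $\delta/2$.

By Proposition 1, the probability that $\mathcal E$ holds and $H_F$ is incompatible with the full array is at most $\delta/2$.

Suppose that $\mathcal E$ holds and neither failure occurs. Let $y$ be the returned solution. Since $y\in\mathcal X$, it is a sink of $H_F$. Also,

$$
\tfrac12\|y\|\le H_F(0)-H_F(y)\le\Lambda .
$$

Thus $\|y\|_\infty\le\lfloor2\Lambda\rfloor=r-1$, so all points $y\pm e_i$ lie in $\mathcal X$. The sink property and the $1$-smoothness of $H_F$ give

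$$
-2\le H_F(y\pm e_i)-H_F(y)\le\pm\partial_iH_F(y)+\tfrac12 .
$$

Hence $|\partial_iH_F(y)|\le5/2$ for all $i$, and

$$
\|\nabla F(\hat\theta)\|=g\|\nabla H_F(y)\|\le\tfrac52g\sqrt d\le\epsilon .
$$

*Cost.* By (2), $\chi\le C\ell^5\ln(2/\delta)$. We also have $(dr^2)^{1/3}\le Cd(L\Delta/\epsilon^2)^{2/3}$, $\sigma^2/g^2=9d\sigma^2/\epsilon^2$ and $d\le\ell$. Therefore
$$b\le C\ell^6\ln(2/\delta)\,\Psi.$$

All gradient queries for a batch are known before the batch starts. A batch thus takes at most $1+C\ell^2Q^2b/N$ sequential iterations, where $Q^2\le4e^{4\ell/J}$. There are at most $(C\ell^5)^J\lceil\log_2(2/\delta)\rceil$ batches, which proves (6). For $J=\lceil\sqrt{\ell/\ln\ell}\,\rceil$, both $J\ln(C\ell)$ and $\ell/J$ are $O(\sqrt{\ell\ln\ell})$, which proves (7).

*Exact values.* Replace (3) by $W(x,y)=\big(F(\theta_0+hx)-F(\theta_0+hy)\big)/(gh)$. These entries are line integrals of $\nabla F$, so they are jointly Gaussian with known law. Each costs two queries, and (4) holds for $H_F$ with zero error. The same proof applies with $b=2$. ∎

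### A.4 Proof of Theorem 3

We may assume that exactly $NT$ queries are made. Define $\Phi(\theta):\mathbb R^d\to L^2(\mathbb P)$ by $\Phi(\theta)u=\langle u,\nabla F(\theta)-\mathbb E\nabla F(\theta)\rangle$. Then $\mathbf K(\theta,\theta')=\Phi(\theta)^*\Phi(\theta')$ and $\|\Phi(\theta)\|^2\le\kappa$.

Condition on the algorithm's randomness and on the answers at its query points $\theta_1,\dots,\theta_{NT}$. This fixes $\hat\theta$. As in Lemma A.1, the conditional law of $\nabla F(\hat\theta)$ is Gaussian. By the Woodbury identity, its covariance is

$$
\Phi(\hat\theta)^*\Big(I+\sigma^{-2}\sum_{i=1}^{NT}\Phi(\theta_i)\Phi(\theta_i)^*\Big)^{-1}\Phi(\hat\theta)
\;\succeq\;\frac{\mathbf K(\hat\theta,\hat\theta)}{1+\kappa NT/\sigma^2}\;\succeq\;\omega\mathbf I,
\qquad \omega=\frac{\kappa_0\sigma^2}{\sigma^2+\kappa NT}.
$$

Thus $\nabla F(\hat\theta)/\sqrt\omega$ has the conditional law of $\xi+\xi'$, where $\xi\sim\mathcal N(0,\mathbf I)$ is independent of $\xi'$. For every fixed vector $u$ and every $t>0$, we have $\mathbb Ee^{-t\|\xi+u\|^2}\le(1+2t)^{-d/2}$. Markov's inequality with $t=15/2$ gives

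$$
\mathbb P\big(\|\nabla F(\hat\theta)\|^2\le d\omega/16\big)\le e^{15d/32}\,4^{-d}\le(2/5)^d .\qquad∎
$$

### A.5 Proof of Corollary 1

(a) Let $R=\sqrt{\ln(NT)\ln\ln(NT)}$. For $(NT)^{-1}\le\epsilon^2\le L\Delta$, we have $\ell=O(\ln(NT))$ and $\Psi=O(\epsilon^{-2})$. The right side of (7) is then at most $e^{c_1R}(1+\epsilon^{-2}/N)$, where $c_1>0$ depends only on $d,L,\Delta,\sigma,\delta$.

Choose $\epsilon^2=e^{2c_1R}/(NT)=(NT)^{-1+o(1)}$, which lies in this range for large $T$. The number of iterations is at most $e^{c_1R}+Te^{-c_1R}$. Since $N\le T^c$, this is at most $T$ for large $T$.

(b) The condition $L\Delta\le1/\epsilon$ gives $\Psi=O(\epsilon^{-2})$ and $\ell=O(\ln(1/\epsilon))$. Theorem 2 with $\delta=0.1$ proves the upper bound. By Theorem 3, success probability $0.8$ requires $\epsilon^2>d\kappa_0\sigma^2/(16(\sigma^2+\kappa NT))$. For small $\epsilon$, this forces $NT=\Omega(\epsilon^{-2})$ and in particular $T\ge1$, which proves the lower bound.

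Finally, let $F$ be a centered stationary GP with $C^2$ paths and nondegenerate gradient covariance. Then $\mathbf K(\theta,\theta)$ is a constant positive definite matrix, so Theorem 3 applies.

Fernique's theorem [23] states that the norm of a centered Gaussian vector in a separable Banach space has a sub-Gaussian tail. Hence the supremum of $|F|+\|\nabla^2F\|$ on a unit cube exceeds $u$ with probability at most $c_2e^{-c_3u^2}$, for positive constants that depend on the prior. Take $L=\Delta=\ln(1/\epsilon)$ and $u=\frac12\ln(1/\epsilon)$. The cube $\mathcal D$ is covered by a number of unit cubes that is polynomial in $1/\epsilon$. Stationarity and a union bound give $\mathbb P(\mathcal E)\to1$. ∎
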